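# A SHORT PROOF OF THE MATSUSHITA–TAKAHASHI CONVERGENCE THEOREMS FOR RELATIVELY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorems of Matsushita and Takahashi on a Mann-type iteration, with weights bounded away from 0 and 1, for a relatively nonexpansive mapping having a fixed point. The iteration converges weakly when the duality mapping is weakly sequentially continuous, and strongly when the fixed point set has an interior point. The proof works in every smooth, uniformly convex Banach space, so the original hypothesis of uniform smoothness is not needed.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a smooth, uniformly convex real Banach space $E$, and consider the problem of approximating a fixed point of a relatively nonexpansive mapping $T:C\to C$. For this problem, Matsushita and Takahashi [9] proposed the iteration $x_0\in C$,
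$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTx_n\big),\qquad n=0,1,2,\dots, \tag{1.1}$$
where $\alpha_n\in[0,1]$, $J$ is the duality mapping, and $\Pi_C$ is the generalized projection. They assumed that $E$ is also uniformly smooth, that the fixed point set $F(T)$ is nonempty, and that $\liminf_n\alpha_n(1-\alpha_n)>0$. Their main theorem [9, Theorem 3.2] says that $\{x_n\}$ converges weakly to a fixed point if $J$ is weakly sequentially continuous. Its companion [9, Theorem 3.3] gives strong convergence if instead $F(T)$ has an interior point. In both cases the limit is $\lim_n\Pi_{F(T)}x_n$.

The central step is to show that $x_n-Tx_n\to0$. In [9] this is done in the dual space. Uniform smoothness of $E$ makes $E^*$ uniformly convex, Xu's inequality [16] in $E^*$ gives $Jx_n-JTx_n\to0$, and uniform continuity of $J^{-1}$ on bounded sets carries this back to $E$. Later, Aoyama, Kohsaka, and Takahashi [3] developed a general theory of strongly relatively nonexpansive sequences. In that approach a sequential lemma replaces Xu's inequality, but the averages in (1.1) are still handled through the uniform convexity of $E^*$; see Aoyama, Kimura, and Kohsaka [2, Lemma 5.4 and the proof of Theorem 5.5].

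The other step is to show that there is only one weak cluster point. In [9] this rests on a separate proof that $\{\Pi_{F(T)}x_n\}$ is a Cauchy sequence. One can instead compare two cluster points in the manner of Opial [12] and Reich [13], but that comparison does not identify the limit.

The aim of this note is to shorten both steps. For the first, we compare $x_n$ and $Tx_n$ with the next iterate rather than with each other. The first-order condition defining $x_{n+1}$ shows that it is close to both, and the detour through the geometry of $E^*$ disappears, together with uniform smoothness. For the second, one estimate shows that $\{\Pi_{F(T)}x_n\}$ converges to any given weak cluster point of $\{x_n\}$. This proves uniqueness and identifies the limit at once, with no Cauchy argument.

The tools themselves are known. Averages of the kind in (1.1) go back to Censor and Reich [4]. The computation in Proposition 3.1 is the three-point argument of Chen and Teboulle [5], in a form with two centers that is used in convex optimization, for example by Ghadimi and Lan [6]. The passage to the limit in (3.2) is the Bregman form of Opial's argument. The proof of strong convergence follows Moreau's idea [11], as does the one in [9]. What we contribute is the use of these tools to obtain the two shortcuts just described. Apart from the textbook facts recalled in Section 2, everything needed for the two convergence theorems is proved below. The last section treats convex feasibility and zeros of monotone operators.

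## 2. Preliminaries

Throughout, $E$ is a real Banach space which is *smooth* (its norm is Gâteaux differentiable away from $0$) and *uniformly convex* (unit vectors with $\|a_n+b_n\|\to2$ satisfy $a_n-b_n\to0$). We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

We use the following textbook facts; see [15]. The space $E$ is reflexive. For each $x\in E$ there is exactly one $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The mapping $J:E\to E^*$ is bijective, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. One calls $J$ *weakly sequentially continuous* if $z_n\rightharpoonup z$ implies $\langle y,Jz_n\rangle\to\langle y,Jz\rangle$ for all $y\in E$.

For $x,y\in E$, put
$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{2.1}$$
Expanding both sides verifies the three-point identity
$$V(p,y)=V(p,z)+V(z,y)+2\langle p-z,Jz-Jy\rangle. \tag{2.2}$$

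Let $D\subset E$ be nonempty, closed, and convex, and let $w\in E$. The function $V(\cdot,w)$ is continuous, strictly convex, and coercive, so it has a unique minimizer $z=\Pi_Dw$ on $D$. This is Alber's *generalized projection* [1]. The derivative of $V(\cdot,w)$ at $z$ is $2(Jz-Jw)$, so minimality gives
$$\langle p-z,Jz-Jw\rangle\ge0\qquad(p\in D). \tag{2.3}$$

Let $C\subset E$ be nonempty, closed, and convex. A mapping $T:C\to C$ is *relatively nonexpansive* if

(R1) $V(p,Tx)\le V(p,x)$ for all $p\in F(T)$ and $x\in C$;

(R2) $z\in F(T)$ whenever $z_n\in C$, $z_n\rightharpoonup z$, and $z_n-Tz_n\to0$.

Since $C$ is weakly closed, (R2) is the condition $\hat F(T)=F(T)$ of [9].

The next two facts are known, and we include their proofs.

**PROPOSITION 2.1** (Kamimura and Takahashi [7]). *If $\{z_n\}$ is bounded and $V(y_n,z_n)\to0$, then $y_n-z_n\to0$. In particular, $V(y,z)=0$ implies $y=z$.*

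*Proof.* Arguing by subsequences, we may assume that $\|z_n\|\to c$. By (2.1), $\|y_n\|\to c$ and $\langle y_n,Jz_n\rangle\to c^2$. The case $c=0$ is clear. If $c>0$, the unit vectors $a_n=y_n/\|y_n\|$ and $b_n=z_n/\|z_n\|$, defined for large $n$, satisfy
$$2\ge\|a_n+b_n\|\ge\langle a_n+b_n,Jz_n\rangle/\|z_n\|\to2.$$
Hence $a_n-b_n\to0$, and so $y_n-z_n\to0$. $\square$

**PROPOSITION 2.2** (Matsushita and Takahashi [10]). *If $T:C\to C$ satisfies (R1), then $F(T)$ is closed and convex.*

*Proof.* Let $z$ lie in the closed convex hull of $F(T)$. The function $p\mapsto V(p,z)-V(p,Tz)$ is continuous and affine. It is nonnegative on $F(T)$, and hence at $z$. Thus $V(z,Tz)=0$, that is, $z=Tz$. $\square$

## 3. Main results

Both theorems rest on the following inequality.

**PROPOSITION 3.1.** *Let $C$ be a closed convex set in a smooth, uniformly convex Banach space $E$, and let $T:C\to C$ be relatively nonexpansive with $F(T)\ne\emptyset$. Define $\{x_n\}$ by (1.1) with $\alpha_n\in[0,1]$. Then, for all $p\in F(T)$,*
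$$\alpha_nV(x_{n+1},x_n)+(1-\alpha_n)V(x_{n+1},Tx_n)\le V(p,x_n)-V(p,x_{n+1}). \tag{3.1}$$
*In particular, $\{V(p,x_n)\}$ is nonincreasing and $\{x_n\}$ is bounded. If $\liminf_n\alpha_n(1-\alpha_n)>0$, then every weak subsequential limit of $\{x_n\}$ lies in $F(T)$.*

*Proof.* Put $z=x_{n+1}$. Write (2.2) for $y=x_n$ and for $y=Tx_n$, and average with weights $\alpha_n$ and $1-\alpha_n$:
$$\begin{aligned}
\alpha_nV(p,x_n)+(1-\alpha_n)V(p,Tx_n)
={}&V(p,z)+\alpha_nV(z,x_n)+(1-\alpha_n)V(z,Tx_n)\\
&+2\big\langle p-z,\ Jz-\alpha_nJx_n-(1-\alpha_n)JTx_n\big\rangle.
\end{aligned}$$
The left side is at most $V(p,x_n)$ by (R1), and the last term is nonnegative by (1.1) and (2.3). This proves (3.1). It follows that $V(p,Tx_n)\le V(p,x_n)\le V(p,x_0)$, so $\{x_n\}$ and $\{Tx_n\}$ are bounded by (2.1).

Since $\{V(p,x_n)\}$ converges, the right side of (3.1) tends to $0$. If both weights are eventually bounded away from $0$, then $V(x_{n+1},x_n)\to0$ and $V(x_{n+1},Tx_n)\to0$. Proposition 2.1 gives $x_{n+1}-x_n\to0$ and $x_{n+1}-Tx_n\to0$. Hence $x_n-Tx_n\to0$, and (R2) applies. $\square$

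The weak convergence theorem now follows.

**THEOREM 3.2.** *Let $C$ be a closed convex set in a smooth, uniformly convex Banach space $E$ whose duality mapping is weakly sequentially continuous, and let $T:C\to C$ be relatively nonexpansive with $F(T)\ne\emptyset$. Define $\{x_n\}$ by (1.1), where $\alpha_n\in[0,1]$ and $\liminf_n\alpha_n(1-\alpha_n)>0$. Then there is $u\in F(T)$ such that $x_n\rightharpoonup u$ and $\Pi_{F(T)}x_n\to u$.*

*Proof.* Put $u_n=\Pi_{F(T)}x_n$, which is defined by Proposition 2.2. Take any weakly convergent subsequence $x_{n_i}\rightharpoonup u$. By Proposition 3.1, $u\in F(T)$ and $\ell=\lim_nV(u,x_n)$ exists. Fix $n$. For $n_i\ge n$, the minimality of $u_n$, Proposition 3.1, and (2.2) give, in turn,
$$\begin{aligned}
V(u,x_n)&\ge V(u_n,x_n)\ge V(u_n,x_{n_i})\\
&=V(u_n,u)+V(u,x_{n_i})+2\langle u_n-u,Ju-Jx_{n_i}\rangle.
\end{aligned} \tag{3.2}$$
The last term tends to $0$ as $i\to\infty$, and therefore
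$$V(u_n,u)\le V(u,x_n)-\ell. \tag{3.3}$$
The right side tends to $0$ as $n\to\infty$, so $u_n\to u$ by Proposition 2.1. Thus every weakly convergent subsequence of $\{x_n\}$ has the same limit, namely $\lim_nu_n$. As $\{x_n\}$ is bounded and $E$ is reflexive, the whole sequence converges weakly to this point. $\square$

For strong convergence, an interior point of $F(T)$ takes the place of the hypothesis on $J$.

**THEOREM 3.3.** *Let $C$ be a closed convex set in a smooth, uniformly convex Banach space $E$, and let $T:C\to C$ be a relatively nonexpansive mapping whose fixed point set has an interior point in $E$. Define $\{x_n\}$ by (1.1), where $\alpha_n\in[0,1]$ and $\liminf_n\alpha_n(1-\alpha_n)>0$. Then there is $u\in F(T)$ such that $x_n\to u$ and $\Pi_{F(T)}x_n\to u$.*

*Proof.* Let $F(T)$ contain the closed ball with center $p$ and radius $r>0$. For $m\ge n$ and $\|h\|\le1$, Proposition 3.1 gives
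$$0\le V(p+rh,x_n)-V(p+rh,x_m)=V(p,x_n)-V(p,x_m)-2r\langle h,Jx_n-Jx_m\rangle.$$
Hence $2r\|Jx_n-Jx_m\|\le V(p,x_n)-V(p,x_m)$, so $\{Jx_n\}$ is a Cauchy sequence. Write its limit as $Ju$. Then
$$V(u,x_n)=\|u\|^2-2\langle u,Jx_n\rangle+\|Jx_n\|^2\to0.$$
Thus $x_n\to u$ by Proposition 2.1, and $u\in F(T)$ by Proposition 3.1. Finally, $V(\Pi_{F(T)}x_n,x_n)\le V(u,x_n)\to0$, so $\Pi_{F(T)}x_n\to u$ by Proposition 2.1. $\square$

The proofs of the two theorems are complete, and they do not depend on the remarks below.

*Remark 3.4.* The estimate (3.2) also yields [9, Proposition 3.1], which says that $\{\Pi_{F(T)}x_n\}$ converges strongly for arbitrary $\alpha_n\in[0,1]$, with no continuity hypothesis on $J$. Choose a subsequence with $Jx_{n_i}\rightharpoonup Jw$ for some $w\in E$, and put $u=\Pi_{F(T)}w$. By (2.3), the last term of (3.2) has a nonnegative limit. So (3.3) still holds, and $u_n\to u$.

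*Remark 3.5.* The hypotheses of Theorem 3.2 do not force uniform smoothness. For $k\ge1$, let $E_k$ be $\mathbb R^2$ with $\|a\|^2=|a|_2^2+|a|_{2k}^2$, where $|\cdot|_q$ is the $\ell^q$ norm, and let $E$ be the $\ell^2$-sum of these planes. The parallelogram law for the Euclidean part and convexity of the other part give
$$\|(x+y)/2\|^2\le\tfrac12\|x\|^2+\tfrac12\|y\|^2-\tfrac18\|x-y\|^2,$$
so $E$ is uniformly convex. Its duality mapping acts on each plane separately, by a single-valued continuous map. Hence $E$ is smooth and $J$ is weakly sequentially continuous. However, for $e=(1,1)$ and $d=(1,-1)$ in $E_k$ and any $t>0$,
$$\|e+td\|^2+\|e-td\|^2-2\|e\|^2\to4t+6t^2\qquad(k\to\infty).$$
In a uniformly smooth space the left side would be $o(t)$ uniformly in $k$.

## 4. Applications

We close by removing uniform smoothness from the weak convergence results [9, Theorems 4.4 and 4.7]. The first concerns the convex feasibility problem; for related schemes, see Reich [13] and Kohsaka and Takahashi [8].

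**THEOREM 4.1.** *Let $E$ be smooth and uniformly convex, with $J$ weakly sequentially continuous. Let $C_1,\dots,C_m$ be closed convex sets with nonempty intersection $D$, and put $T=\Pi_{C_m}\cdots\Pi_{C_1}$. Define $\{x_n\}$ by (1.1) with $C=E$, $\alpha_n\in[0,1]$, and $\liminf_n\alpha_n(1-\alpha_n)>0$. Then $\{x_n\}$ converges weakly to $\lim_n\Pi_Dx_n\in D$.*

*Proof.* For $y\in E$, write $y^0=y$ and $y^i=\Pi_{C_i}y^{i-1}$. By (2.2) and (2.3),
$$\sum_{i=1}^mV(y^i,y^{i-1})\le V(p,y)-V(p,Ty)\qquad(p\in D). \tag{4.1}$$
Suppose that $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$. Then $\|z_n\|^2-\|Tz_n\|^2\to0$ and $Jz_n-JTz_n\rightharpoonup0$, so the right side of (4.1) tends to $0$ for $y=z_n$. Applying Proposition 2.1 for $i=1,\dots,m$ in turn, we get $z_n^i\rightharpoonup z$, and hence $z\in D$. Constant sequences show that $F(T)\subset D$, and the reverse inclusion is clear. Thus $F(T)=D$, conditions (R1) and (R2) hold, and Theorem 3.2 applies. $\square$

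Next, let $A\subset E\times E^*$ be maximal monotone and let $r>0$. By a theorem of Rockafellar [14], valid in reflexive, strictly convex, smooth spaces, each $x\in E$ determines a unique $y\in E$ with $Jx-Jy\in rAy$. The *resolvent* is defined by $J_rx=y$, and clearly $F(J_r)=A^{-1}0$.

**THEOREM 4.2.** *Let $E$ be smooth and uniformly convex, with $J$ weakly sequentially continuous. Let $A$ be maximal monotone with $A^{-1}0\ne\emptyset$, and let $r>0$. Define $\{x_n\}$ by (1.1) with $C=E$, $T=J_r$, $\alpha_n\in[0,1]$, and $\liminf_n\alpha_n(1-\alpha_n)>0$. Then $\{x_n\}$ converges weakly to $\lim_n\Pi_{A^{-1}0}x_n\in A^{-1}0$.*

*Proof.* For $p\in A^{-1}0$, monotonicity gives $\langle p-Tx,JTx-Jx\rangle\ge0$, so (R1) follows from (2.2). Suppose that $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, and put $f_n=(Jz_n-JTz_n)/r\in ATz_n$. Then $f_n\rightharpoonup0$, and
$$r\langle Tz_n,f_n\rangle=\langle Tz_n-z_n,Jz_n\rangle+\|z_n\|^2-\|Tz_n\|^2\to0.$$
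For $(y,y^*)\in A$, we can therefore pass to the limit in $\langle y-Tz_n,y^*-f_n\rangle\ge0$ to obtain $\langle y-z,y^*\rangle\ge0$. By maximality, $0\in Az$. This proves (R2), and Theorem 3.2 applies. $\square$
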